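# Gaussian rates for functional copula graphical models without eigenvalue gaps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional copula Gaussian model transforms the Karhunen–Loève scores of each random function to normality. Its estimators start from estimated eigenfunctions, and their theory requires separated eigenvalues. We show that the ranked-score estimator can be inconsistent when two eigenvalues are close, but that the model itself has no such limitation. Under a trace condition, the covariance operator of the unobserved Gaussian process can be estimated in Hilbert–Schmidt norm at the rate $n^{-1/2}$, up to logarithmic factors when the scores have stretched exponential tails. The eigenvalues may be tied, and the scores need no densities and may be arbitrarily close to Gaussian. Thus the eigenfunctions that define the model need not be estimable. Up to similar factors, the correlation operator can be estimated at the minimax rate of the Gaussian model with known eigenfunctions. The number of vertices may greatly exceed the sample size.

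**Keywords:** Correlation operator; Darmois–Skitovich theorem; Karhunen–Loève expansion; Minimax rate; Minimum distance estimation; Multiple eigenvalues.

## 1 Introduction

Graphical models whose vertices carry curves have been studied under Gaussian assumptions by Zhu, Strawn and Dunson (2016) and Qiao, Guo and James (2019), among others. Nonparametric alternatives include Li and Solea (2018), Solea and Dette (2022), and Kim and Li (2026). Between the two lies the functional copula Gaussian graphical model (FCGGM) of Solea and Li (2022). It assumes that increasing transformations of the Karhunen–Loève scores turn the observed process $X=(X^1,\dots,X^p)$ into a Gaussian process $Z$.

For scalar data, the case for the copula model of Liu, Lafferty and Wasserman (2009) rests on a theorem of Liu et al. (2012) and Xue and Zou (2012): the latent correlations can be estimated at the same rate as if the Gaussian variables had been observed. For functional data, Solea and Li (2022) obtained the operator norm rate
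$$
m^2\omega_m^{-3/2}n^{-1/2+\alpha}+m^{-\beta}. \tag{1.1}
$$
Here $m$ is the number of retained scores, $\omega_m$ is the smallest gap among the leading eigenvalues, $\alpha>0$ reflects a moment condition, and $\beta$ is a smoothness index.

There is a structural reason to expect $\omega_m$ in such a bound. The covariance of an observed Gaussian process can be estimated without choosing any axes. The copula transformations, however, act along the eigenfunctions, and a transformation along the wrong axes does not produce $Z$. When eigenvalues nearly coincide and the scores are nearly Gaussian, no procedure can find the right axes.

In this paper we show that the scalar theorem nevertheless has a functional counterpart, with no condition on the gaps. If the square roots of the marginal covariance operators have bounded trace, we construct an estimator satisfying
$$
\max_{i,j}\|\hat\Sigma_{Z^iZ^j}-\Sigma_{Z^iZ^j}\|_{\rm HS}\le C\Lambda\sqrt{(\log n)/n}
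$$
with probability at least $1-1/n$. The explicit factor $\Lambda$ is a power of $\log(np)$ for scores with stretched exponential tails. For the correlation operator, which determines the graph, we obtain the rate $(\Lambda^2/n)^{\beta/(2\beta+2)}$. Apart from $\Lambda$, neither rate can be improved even for Gaussian data with known eigenfunctions. In contrast, the ranked-score estimator is not uniformly consistent once near ties are allowed.

The argument has two parts. First, if two models fit the same marginal law, an axis can be misplaced only to the extent that its score is Gaussian. The product of the angle and the distance from normality is bounded by the error of fit. Second, the error that a misplaced axis causes in the latent correlations is governed by the same product. Neither factor needs to be small by itself. The main difficulty is to keep both bounds essentially linear, with constants that do not grow with the dimension.

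The first part is a quantitative form of the theorem of Darmois (1953) and Skitovich (1953), which underlies independent component analysis (Comon, 1994). Stability of such characterizations is a classical subject; see Mahvari and Kramer (2023). We prove the form we need using independent copies and the contraction method of Zolotarev (1976). Sokol, Maathuis and Falkeborg (2014) describe how identifiability deteriorates near the Gaussian law. Auddy and Yuan (2023) obtain optimal rates for the axes when the excess kurtoses are bounded away from zero. Jha, Besserve and Buchholz (2026) and Laplante, Ambroise and Humbert (2026) find the axes by Wasserstein criteria when at most one source is Gaussian. In all four papers the target is the axes, whereas our target remains estimable when they do not.

Two recent graphical models are also close to our subject. Zhang, Li and Xue (2024) Gaussianize finite-dimensional vertices by general optimal transport maps. Their analysis assumes regular potentials and is subject to the curse of dimensionality. Li, Yan and Zhang (2026) obtain minimax rates in a functional exponential family whose reference covariances, and hence axes, are known.

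Sections 2 and 3 give the model and a stability theorem at the population level. Sections 4 and 5 give the estimators and their rates. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Copula Gaussian random functions with arbitrary spectra

Let $\mathcal H$ be a separable real Hilbert space, and let $a\otimes b$ be the operator $x\mapsto\langle b,x\rangle a$. We write $G$ for a standard normal variable and $\|U\|_s$ for the $L_s$ norm of a random variable or of the norm of a random element. For a real function $h$, put $\|h\|_s=\|h(G)\|_s$.

Fix $q\ge16$, $K\ge2$, $L\ge\sqrt q$ and $\rho_0\in(0,1)$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $K$ and $\rho_0$. In particular, $q$ and $L$ may vary with $n$. Let $\mathcal T$ be the set of nondecreasing $h:\mathbb R\to\mathbb R$ with
$$
Eh(G)=0,\qquad \|h\|_2=1,\qquad \|h\|_4\le K,\qquad \|h\|_q\le L .
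$$
It contains the identity function ${\rm id}$.

**Definition 1.** *A specification is a sequence $P=(\lambda_r,\phi_r,h_r)_r$, where the $\lambda_r\ge0$ are summable, $(\phi_r)$ is an orthonormal basis of $\mathcal H$, and $h_r\in\mathcal T$. Its law is that of $\sum_r\lambda_r^{1/2}h_r(G_r)\phi_r$ for independent standard normal $G_r$. Its covariance operator is $\Sigma_P=\sum_r\lambda_r\phi_r\otimes\phi_r$.*

An isonormal process is a centered Gaussian family $\{\eta(a):a\in\mathcal H\}$ with $E\eta(a)\eta(b)=\langle a,b\rangle$. It is linear in $a$, so it assigns a normal score to every direction.

**Assumption 1.** *There are specifications $P_i=(\lambda^i_r,\phi^i_r,h^i_r)_r$ and jointly Gaussian isonormal processes $\eta^1,\dots,\eta^p$ such that*
$$
X^i=\mu_i+\sum_r(\lambda^i_r)^{1/2}h^i_r\{\eta^i(\phi^i_r)\}\phi^i_r .
$$
*The operators defined by $\langle a,R_{ij}b\rangle=E\eta^i(a)\eta^j(b)$ satisfy $\|R_{ij}\|_{\rm OP}\le\rho_0$ for $i\ne j$.*

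Normal scores with zero eigenvalue are taken to be independent of all the others. Write $\Sigma_i=\Sigma_{P_i}$. The latent Gaussian functions and their covariance operators are
$$
Z^i=\sum_r(\lambda_r^i)^{1/2}\eta^i(\phi_r^i)\phi_r^i,\qquad \Sigma_{Z^iZ^j}=\Sigma_i^{1/2}R_{ij}\Sigma_j^{1/2}.
$$

This is the model of Solea and Li (2022), with moment bounds on the standardized scores and with atoms permitted. For fixed $p$, a bound $\rho_0<1$ follows from their Proposition 2, which bounds $R=(R_{ij})$ below by a positive multiple of the identity. When eigenvalues are tied, we require only that some eigenbasis carries the representation.

When $R$ has a bounded inverse $\Theta$, let $\mathsf E=\{(i,j):i\ne j,\ \Theta_{ij}\ne0\}$. For strictly increasing transformations, and under the operator conditions of their Theorem 1, Solea and Li (2022, Corollary 2) show that $\mathsf E$ is the edge set of the conditional independence graph of $X$.

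Their ranked-score estimator is
$$
\hat R^{\rm RS}_{ij}=\sum_{r,t\le m}2\sin(\pi\hat s_{rt}/6)\,\hat\phi^i_r\otimes\hat\phi^j_t ,
$$
where the $\hat\phi^i_r$ are sample eigenfunctions and $\hat s_{rt}$ is Spearman's correlation between the estimated scores. It does need a gap condition.

**Proposition 1.** *There is a smooth, strictly increasing $h\in\mathcal T$ with the following property. Let $G_1,G_2,G_3$ be jointly Gaussian and standard, with ${\rm corr}(G_1,G_3)=\rho_0$ and $G_2$ independent of $(G_1,G_3)$. Let*
$$
X^1=\lambda_1^{1/2}h(G_1)\phi_1+\lambda_2^{1/2}G_2\phi_2,\qquad X^2=G_3\phi_1,
$$
*where $\lambda_1=1/4$ and $0\le\lambda_1-\lambda_2=o(n^{-1/2})$. Then, for any $m\ge1$,*
$$
\liminf_{n\to\infty}\ \Pr(\|\hat R^{\rm RS}_{12}-R_{12}\|_{\rm OP}\ge c)>0 .
$$

## 3 Stability of the latent correlations

Let $W_1$ be the Wasserstein distance of order one on the line. For a specification $P$ and $w\in\mathcal H$, let $P^w$ be the image of its law under $\langle w,\cdot\rangle$. Given a level $\kappa>0$, define a norm and an effective dimension by
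$$
\|w\|_{P,\kappa}^2=\langle w,\Sigma_Pw\rangle+\kappa\|w\|^2,\qquad m_P(\kappa)=\sum_r\frac{\lambda_r}{\lambda_r+\kappa}.
$$

**Definition 2.** *Two specifications $P$ and $Q$ are $(d,\kappa)$-close if*
$$
W_1(P^w,Q^w)\le d\,(\|w\|_{P,\kappa}+\|w\|_{Q,\kappa})\quad\text{for all }w\in\mathcal H .
$$

This compares only one-dimensional projections, and close specifications can have entirely different axes.

For a standard bivariate normal pair $(G_1,G_2)$ with correlation $\rho$, let $F_{g,h}(\rho)=E\{g(G_1)h(G_2)\}$. This function converts a latent correlation into a correlation between scores.

**Proposition 2.** *If $g,h\in\mathcal T$, then $F_{g,h}'(\rho)\ge c$ for $|\rho|\le\rho_0$.*

Along the true axes, $R_{ij}$ can therefore be recovered stably by inverting $F$ entry by entry. The next theorem says that the axes and transformations of any close specification serve equally well.

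**Theorem 1.** *Suppose Assumption 1 holds. For each vertex $i$, let $Q_i=(\nu^i_k,\psi^i_k,g^i_k)_k$ be $(d,\kappa)$-close to $P_i$, and let $m_{P_i}(\kappa)\le m$. Suppose $\delta=L^{11}d^{1-8/q}\le c$. Put*
$$
I_i=\{k:\nu_k^i\ge\kappa\},\qquad Y^i_k=\langle\psi^i_k,X^i-\mu_i\rangle/(\nu^i_k)^{1/2}.
$$
*Then, for $i\ne j$,*
$$
\sum_{k\in I_i}\sum_{l\in I_j}\Big\{E(Y^i_kY^j_l)-F_{g^i_k,g^j_l}\big(\langle\psi^i_k,R_{ij}\psi^j_l\rangle\big)\Big\}^2\le Cm\delta^2 . \tag{3.1}
$$

The sum can have of order $m^2$ terms, but the bound is linear in $m$. This is what produces the Gaussian rate.

## 4 Estimation

Let $X_1,\dots,X_n$ be independent copies of $X$, with $n\ge2$. We fit each vertex separately by minimum distance (Wolfowitz, 1957) and then invert $F$. The second step is the correlation matching used in simulation by Cario and Nelson (1997).

### 4.1 Fitting the vertices

Choose a set $\mathcal K$ of at most $n$ levels, and numbers $m(\kappa)\ge\max\{1,\max_im_{P_i}(\kappa)\}$ for $\kappa\in\mathcal K$. Section 5 gives explicit choices. Let $P^w_{i,n}$ be the empirical law of $\langle w,X^i_u-\bar X^i\rangle$, $u=1,\dots,n$, and set
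$$
\Delta_i(Q)=\max_{\kappa\in\mathcal K}\ \sup_{w\ne0}\ \frac{W_1(P^w_{i,n},Q^w)}{m(\kappa)^{1/2}\,\|w\|_{Q,\kappa}} .
$$
Let $\hat Q_i=(\nu^i_k,\psi^i_k,g^i_k)_k$ be any specification with $\Delta_i(\hat Q_i)\le\inf_Q\Delta_i(Q)+n^{-1/2}$. Our bounds hold on a single event for all such choices, so the selection rule is immaterial.

### 4.2 Correlation and covariance operators

For $i\ne j$ and $\nu_k^i,\nu_l^j>0$, let $\hat c_{kl}$ be the sample covariance, with divisor $n$, of $\langle\psi_k^i,X^i\rangle/(\nu^i_k)^{1/2}$ and $\langle\psi^j_l,X^j\rangle/(\nu_l^j)^{1/2}$. Define
$$
\hat\rho_{kl}=\mathop{\rm argmin}_{|\rho|\le\rho_0}|F_{g^i_k,g^j_l}(\rho)-\hat c_{kl}|,\qquad
\hat R^{(\kappa)}_{ij}=\sum_{\nu^i_k\ge\kappa,\ \nu^j_l\ge\kappa}\hat\rho_{kl}\,\psi^i_k\otimes\psi^j_l ,
$$
and $\hat R_{ii}^{(\kappa)}=I$. With $\kappa_0=\min\mathcal K$, put
$$
H_i=\sum_{\nu^i_k\ge\kappa_0}(\nu^i_k)^{1/2}\psi^i_k\otimes\psi^i_k,\qquad \hat\Sigma_{Z^iZ^j}=H_i\hat R^{(\kappa_0)}_{ij}H_j .
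$$

### 4.3 The edge set

We adapt the constraint of Cai, Liu and Luo (2011). Given $M_0,\gamma>0$, choose any $p\times p$ matrix of operators $\hat\Theta$ satisfying
$$
\max_j\sum_i\|\hat\Theta_{ij}\|_{\rm OP}\le M_0,\qquad \max_{i,j}\|(\hat R^{(\kappa_0)}\hat\Theta-I)_{ij}\|_{\rm OP}\le M_0\gamma ,
$$
and take $\hat\Theta=I$ if there is none. Let $\hat{\mathsf E}=\{(i,j):i\ne j,\ \|\hat\Theta_{ij}\|_{\rm OP}>2M_0^2\gamma\}$.

## 5 Convergence rates

The tails of the scores and the number of vertices enter the rates only through
$$
\Lambda=L^{14}(np)^{8/q}.
$$
We begin with a bound that holds for every spectrum.

**Theorem 2.** *Suppose Assumption 1 holds and $\Lambda^2m(\kappa)\le cn$ for all $\kappa\in\mathcal K$. With probability at least $1-1/n$, for all $i\ne j$ and $\kappa\in\mathcal K$,*
$$
\|\hat R^{(\kappa)}_{ij}-R_{ij}\|\le \frac{C\Lambda\,m(\kappa)}{\sqrt n}+2\|R_{ij}-\Pi_iR_{ij}\Pi_j\| .
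$$
*Here $\Pi_i$ is the spectral projection of $\Sigma_i$ on $[2\kappa,\infty)$, and the norm is either the operator norm or the Hilbert–Schmidt norm.*

The term $m(\kappa)/\sqrt n$ is the usual Frobenius error of a sample covariance matrix of dimension $m(\kappa)$. Using all dyadic levels together gives our main result.

**Theorem 3.** *Suppose Assumption 1 holds, ${\rm tr}(\Sigma_i^{1/2})\le1$ for all $i$, and $n\ge C\Lambda^2$. Take $\mathcal K=\{2^{-t}\ge\Lambda^2/n:t=0,1,\dots\}$ and $m(\kappa)=\kappa^{-1/2}$. With probability at least $1-1/n$,*
$$
\max_{i,j}\|\hat\Sigma_{Z^iZ^j}-\Sigma_{Z^iZ^j}\|_{\rm HS}\le C\Lambda\sqrt{\frac{\log n}{n}} .
$$

Finiteness of ${\rm tr}(\Sigma_i^{1/2})$ is also assumed in Theorem 2 of Solea and Li (2022), and the value one is a choice of units. No lower bound on the eigenvalues is imposed, and $R_{ij}$ need not be compact. The order $n^{-1/2}$ is optimal, since the problem includes estimating a bivariate normal correlation.

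**Example 1.** Suppose $\|h^i_r\|_s\le Bs^\tau$ for all $s\ge2$ and all $i,r$, with $B\ge1$ and $\tau\ge1/2$. This covers bounded scores, gamma scores and increasing polynomial transformations. Taking $q=16+\log(np)$ and $L=Bq^\tau$ gives $\Lambda=O\{\log^{14\tau}(np)\}$. The estimator is then consistent even when $\log p$ is a small power of $n$.

For lognormal scores, $\|h^i_r\|_s\le e^{Bs}$. Taking $q=16+\sqrt{\log(np)}$ gives $\Lambda=\exp\{O(\sqrt{\log(np)})\}$, which is $n^{o(1)}$ for polynomially growing $p$. These two cases include all the transformations in the simulations of Solea and Li (2022). □

A rate for $R_{ij}$ itself requires smoothness.

**Assumption 2.** *For some $a>1$, $b\ge1$ and $\beta>0$, and for all $i\ne j$ and integers $r,M\ge1$,*
$$
b^{-1}r^{-a}\le\lambda^i_r\le br^{-a},\qquad \sum_{\max(s,t)>M}\langle\phi^i_s,R_{ij}\phi^j_t\rangle^2\le b^2M^{-2\beta}.
$$

For $b>1$, this allows the $r$th eigenvalue to have multiplicity proportional to $r$. The second condition is that of Solea and Li (2022, Theorem 4), with the sum extended to all entries discarded by truncation. In the next two results the constants may also depend on $a,b,\beta$.

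**Theorem 4.** *(a) Suppose Assumptions 1 and 2 hold and $n\ge C\Lambda^2$. Let $M=\lceil(n/\Lambda^2)^{1/(2\beta+2)}\rceil$, and use the single level $\kappa=M^{-a}/(2b)$ with $m(\kappa)=CM$. With probability at least $1-1/n$,*
$$
\max_{i\ne j}\|\hat R_{ij}^{(\kappa)}-R_{ij}\|_{\rm HS}\le\gamma_n:=C(\Lambda^2/n)^{\beta/(2\beta+2)} .
$$
*(b) For all large $n$ and every estimator $\tilde R$, there is a Gaussian model satisfying Assumptions 1 and 2 under which*
$$
\Pr\{\|\tilde R-R_{12}\|_{\rm HS}\ge cn^{-\beta/(2\beta+2)}\}\ge1/2 .
$$
*This remains true when the eigenvalues and eigenfunctions are known.*

For comparison, let $\lambda_r^i=r^{-a}$, so that $\omega_m$ has order $m^{-a-1}$. Even with $\alpha=0$, optimizing (1.1) gives only $n^{-\beta/(2\beta+3a+7)}$, in a weaker norm.

**Corollary 1.** *Under the conditions of Theorem 4(a), suppose $\Theta=R^{-1}$ exists and $\max_j\sum_i\|\Theta_{ij}\|_{\rm OP}\le M_0$. Take $\gamma=\gamma_n$. With probability at least $1-1/n$,*
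$$
\max_{i,j}\|\hat\Theta_{ij}-\Theta_{ij}\|_{\rm OP}\le2M_0^2\gamma_n .
$$
*On this event $\hat{\mathsf E}\subseteq\mathsf E$, with equality if $\|\Theta_{ij}\|_{\rm OP}>4M_0^2\gamma_n$ for all $(i,j)\in\mathsf E$.*

## 6 Discussion

Placing a copula on the Karhunen–Loève scores appears to make estimation depend on finding the eigenfunctions. Our results show that it does not. They also cover growing $p$, the first of the open directions listed by Solea and Li (2022). Since Theorem 3 concerns the whole latent covariance operator, it applies to any Gaussian procedure whose analysis uses only a blockwise Hilbert–Schmidt bound on the covariance estimate.

There are three limitations. First, the fit in Section 4.1 is a nonconvex problem that uses the constants defining the model class, and we do not give a polynomial-time algorithm for it. Second, we have not optimized $\Lambda$. With only finitely many moments it is a power of $n$, and we do not know whether some such loss is necessary. Third, the curves are fully observed, and optimality is proved for Hilbert–Schmidt loss. We do not claim that the operator norm rate or the edge strength in Corollary 1 is optimal.

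## Appendix: Proofs

### A.1 Preliminaries

For independent centered random elements $U_t$ of a Hilbert space and $s\ge2$, symmetrization and the Kahane–Khintchine and Minkowski inequalities give
$$
\Big\|\sum_tU_t\Big\|_s\le C\sqrt s\,\Big(\sum_t\|U_t\|_s^2\Big)^{1/2}. \tag{A.1}
$$
See Ledoux and Talagrand (1991) for these inequalities and for the contraction inequality used below.

A distance between random variables means the distance between their laws. For nondecreasing $g,h$, we have $W_1\{g(G),h(G)\}=\|g-h\|_1$. For variables with finite third moments, define
$$
\zeta(U,V)=\int(1+x^2)\,|\Pr(U\le x)-\Pr(V\le x)|\,dx=\sup_{|f'(x)|\le1+x^2}|Ef(U)-Ef(V)| .
$$
It dominates both $W_1(U,V)$ and $|EU^2-EV^2|$. If $T$ is centered, has a finite third moment and is independent of $U$ and $V$, the second expression gives
$$
\zeta(tU,tV)\le\max(|t|,|t|^3)\,\zeta(U,V),\qquad \zeta(U+T,V+T)\le(1+ET^2)\,\zeta(U,V). \tag{A.2}
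$$
If $\|U\|_q,\|V\|_q\le M$ with $M\ge1$, and $W_1(U,V)\le d\le1$, then
$$
\zeta(U,V)\le CM^3d^{1-4/q}. \tag{A.3}
$$
Indeed, split the integral at $|x|=t=Md^{-1/(q-3)}$. The inner part is at most $2t^2d$. By Markov's inequality, the outer part is at most $4M^qt^{3-q}/(q-3)\le M^3d$.

### A.2 Two product laws in the plane

**Lemma 1.** *Let $(a_1,a_2)$ be an orthonormal basis of $\mathbb R^2$, and let $(b_1,b_2)$ be its rotation by $\theta\in(0,\pi/4]$. Let $A=A_1a_1+A_2a_2$ and $B=B_1b_1+B_2b_2$ be centered with finite third moments. Suppose $A_1,A_2$ are independent, $B_1,B_2$ are independent, all four variances are at most $C_0$, and $EB_1^2=1$. If $\zeta(\langle w,A\rangle,\langle w,B\rangle)\le\varepsilon$ for all unit $w$, then*
$$
\theta\,W_1(B_1,G)\le C\varepsilon,\qquad W_1(A_1,B_1)\le C\varepsilon ,
$$
*where $C$ depends only on $C_0$.*

*Proof.* Put $\tau=\varepsilon/\theta$.

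*Step 1: enlarging the angle.* Let $\tilde A,\tilde B$ be independent copies of $A,B$. For unit vectors $v,w$, define
$$
T_B(v,w)=\tfrac12\langle v,B+\tilde B\rangle+\tfrac12\langle w,B-\tilde B\rangle
=\big\langle\tfrac{v+w}2,B\big\rangle+\big\langle\tfrac{v-w}2,\tilde B\big\rangle ,
$$
and define $T_A$ likewise. By (A.2), $\zeta\{T_A(v,w),T_B(v,w)\}\le C\varepsilon$.

Exchanging $B_2$ and $\tilde B_2$ preserves the law of $(B,\tilde B)$. It fixes the sum and reflects the difference. Hence the law of $T_B(v,w)$ is unchanged when $w$ is reflected in the line through $b_1$. The same holds for $T_A$ and the line through $a_1$. The two reflections compose to a rotation by $2\theta$. Rotating $w$ by $2j\theta$ therefore moves the law of $T_B(v,w)$ by at most $Cj\varepsilon$ in $\zeta$.

Take $j=\lfloor\pi/(4\theta)\rfloor$, so that $\alpha=j\theta\in(\pi/8,\pi/4]$. Put $t_1=\cos^2\alpha$, $t_2=\sin^2\alpha$ and $t_3=\sin\alpha\cos\alpha$. Starting from $v=w=b_1$, we obtain
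$$
\zeta\big\{B_1,\ t_1B_1+t_2\tilde B_1+t_3B_2-t_3\tilde B_2\big\}\le C\tau. \tag{A.4}
$$
Starting from $v=w=b_2$ gives the same bound with the two coordinates exchanged. Note that
$$
t_1^2+t_2^2+2t_3^2=1,\qquad \max(t_2,t_3,1/2)\le t_1\le0.86,\qquad 2t_3^2\ge1/4 .
$$
Comparing second moments in (A.4) yields $|EB_2^2-1|\le C\tau$.

*Step 2: smooth test functions.* For centered $U$, let $\chi(U)$ be the supremum of $|Ef(U)-Ef(G)|$ over $f\in C^3$ with $f(0)=f'(0)=f''(0)=0$ and $|f'''|\le1$. It is finite if $E|U|^3<\infty$, and $\chi(U)\le\chi(V)+\zeta(U,V)$. Subtracting a Taylor polynomial shows that, for any $f\in C^3$ with bounded third derivative,
$$
|Ef(U)-Ef(G)|\le\|f'''\|_\infty\,\chi(U)+\tfrac12|f''(0)|\,|EU^2-1| . \tag{A.5}
$$

Let $\bar\chi=\max\{\chi(B_1),\chi(B_2)\}$. Replace the four variables in the sum in (A.4), one at a time, by independent standard normals. If $t$ is the current coefficient and $T$ is the rest of the sum, apply (A.5) to $x\mapsto Ef(T+tx)$. For $f$ in the class defining $\chi$, this function has third derivative bounded by $|t|^3$, and its second derivative at zero is bounded by $E|T|\le C$. The final sum is standard normal, and the four values $|t|^3$ add up to at most $t_1$. The same argument applies to $B_2$. Thus $\bar\chi\le C\tau+0.86\bar\chi$, and so $\bar\chi\le C\tau$.

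*Step 3: Lipschitz test functions.* In (A.4), replace $t_1B_1$ by $t_1G$. This costs at most $t_1W_1(B_1,G)$ in $W_1$. A 1-Lipschitz function convolved with the law of $t_1G$ has second and third derivatives bounded by an absolute constant. By (A.5) and Step 2, replacing the other three variables now costs at most $C\tau$. Therefore
$$
W_1(B_1,G)\le C\tau+0.86\,W_1(B_1,G),
$$
which proves the first assertion.

The same argument gives $W_1(B_2,G)\le C\tau$. Coupling $B_1,B_2$ with independent normals shows that every unit projection of $B$ is within $C\tau$ of $G$. By hypothesis, $W_1(A_2,G)\le C\tau$ follows.

*Step 4: comparing the first coordinates.* Let $O_\varphi U$ be the law of $U\cos\varphi+G\sin\varphi$, with $G$ independent of $U$. Each $O_\varphi$ is a contraction for $W_1$. For $0\le\varphi\le\theta$, apply the hypothesis to
$$
w=a_1\cos\varphi+a_2\sin\varphi=b_1\cos(\theta-\varphi)-b_2\sin(\theta-\varphi).
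$$
Replacing $A_2$ and $B_2$ by normals costs at most $C\theta\tau=C\varepsilon$. Hence
$$
W_1(O_\varphi A_1,O_{\theta-\varphi}B_1)\le C\varepsilon .
$$
The choices $\varphi=0$ and $\varphi=\theta$ bound $W_1(A_1,O_\theta B_1)$ and $W_1(O_\theta A_1,B_1)$. Moreover, $O_\theta=O_\psi O_{\theta/2}$, where $\cos\psi=\cos\theta/\cos(\theta/2)$. So the choice $\varphi=\theta/2$ bounds $W_1(O_\theta B_1,O_\theta A_1)$. Adding the three bounds proves the second assertion. □

### A.3 Two close specifications

Let $P=(\lambda_r,\phi_r,h_r)$ and $Q=(\nu_k,\psi_k,g_k)$ be $(d,\kappa)$-close, with $m_P(\kappa)\le m$ and $\delta=L^{11}d^{1-8/q}\le c$. We drop $\kappa$ from the norms.

By (A.1), a variable with law $P^w$ has $L_q$ norm at most $CL^2\|w\|_P$, and similarly for $Q$. Hence (A.3) gives, for an absolute constant $C_1\ge1$,
$$
\zeta(P^w,Q^w)\le\varepsilon:=C_1L^6d^{1-4/q}\quad\text{whenever }\|w\|_P+\|w\|_Q\le1. \tag{A.6}
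$$
Taking $c$ small, we have
$$
\varepsilon\le0.01,\qquad L^5\varepsilon\le L^5\varepsilon^{1-4/q}\le C\delta . \tag{A.7}
$$
Write
$$
u_{kr}=\langle\psi_k,\phi_r\rangle,\qquad e_r=h_r-{\rm id},\qquad \bar e_k=g_k-{\rm id},
$$
$$
s_r=(1-\max_ku_{kr}^2)^{1/2},\qquad \bar s_k=(1-\max_ru_{kr}^2)^{1/2}.
$$
Call $(k,r)$ *matched* if $u_{kr}^2>1/2$. Each index belongs to at most one matched pair. Replacing $\psi_k$ by $-\psi_k$ and $g_k(x)$ by $-g_k(-x)$ changes neither the law of $Q$ nor the sum in (3.1). We may therefore assume that $u_{kr}>0$ for matched pairs. For such pairs,
$$
1-u_{kr}\le\bar s_k,\qquad \|\psi_k-\phi_r\|\le\sqrt2\,\bar s_k . \tag{A.8}
$$

**Lemma 2.** *(a) For $w\ne0$, the ratio $\|w\|_P^2/\|w\|_Q^2$ lies in $[1/1.1,\,1.1]$. The sets $\{r:\lambda_r\ge\kappa/2\}$ and $I=\{k:\nu_k\ge\kappa\}$ have at most $3m$ elements each.*

*(b) If $\nu_k\ge\kappa/2$, then*
$$
\sum_ru_{kr}^2\big(\sqrt{\lambda_r/\nu_k}-1\big)^2\le C\varepsilon^2 \tag{A.9}
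$$
*and $\bar s_k\|\bar e_k\|_1\le C\varepsilon$. If also $(k,r)$ is matched, then $\|h_r-g_k\|_1\le C\varepsilon$.*

*(c) If $\lambda_r\ge\kappa/2$, then $\sum_ku_{kr}^2(\sqrt{\nu_k/\lambda_r}-1)^2\le C\varepsilon^2$ and $s_r\|e_r\|_1\le C\varepsilon$.*

*Proof.* (a) Comparing second moments in (A.6) gives
$$
\big|\|w\|_P^2-\|w\|_Q^2\big|=|\langle w,(\Sigma_P-\Sigma_Q)w\rangle|\le\varepsilon(\|w\|_P+\|w\|_Q)^2 .
$$
This implies the bound on the ratio. Each $\lambda_r\ge\kappa/2$ contributes at least $1/3$ to $m_P(\kappa)$, which gives the first count. On the span of $\{\psi_k:k\in I\}$, the ratio bound gives $\langle w,\Sigma_Pw\rangle\ge\kappa\|w\|^2/2$. The min–max principle gives the second count.

(b) By polarization, the last display implies $|\langle v,(\Sigma_P-\Sigma_Q)w\rangle|\le C\varepsilon\|v\|_P\|w\|_Q$. Take $w=\psi_k$ and maximize over $v$ to obtain
$$
\sum_ru_{kr}^2\frac{(\lambda_r-\nu_k)^2}{\lambda_r+\kappa}\le C\varepsilon^2(\nu_k+\kappa).
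$$
Since $\lambda_r+\kappa\le2(\sqrt{\lambda_r}+\sqrt{\nu_k})^2$ and $\nu_k+\kappa\le3\nu_k$, (A.9) follows.

Let $X=\sum_r\sqrt{\lambda_r}\,\xi_r\phi_r$ have the law of $P$. Suppose first that $\bar s_k\le\varepsilon$. Then $\bar s_k\|\bar e_k\|_1\le2\varepsilon$, and $k$ is matched to some $r$. By (A.8) and (A.9), $\langle\psi_k,X\rangle/\sqrt{\nu_k}$ is within $C\varepsilon$ of $\xi_r$ in $L_2$. By closeness, it is within $C\varepsilon$ of $g_k(G)$ in $W_1$. So $\|h_r-g_k\|_1\le C\varepsilon$.

Now suppose $\bar s_k>\varepsilon$. If $k$ is matched to $r$, put $J=\{r\}$. Otherwise choose $J$ with $\sum_{r\in J}u_{kr}^2\in[1/2,3/4]$. To do so, omit a single term of size at least $1/4$ if there is one, and otherwise add terms until the sum reaches $1/2$. Write
$$
\psi_k=a_1\cos\theta+a_2\sin\theta,
$$
with unit vectors $a_1$ and $a_2$ in the closed spans of $\{\phi_r:r\in J\}$ and $\{\phi_r:r\notin J\}$. Then $0<\theta\le\pi/4$ and $\sin\theta\ge\bar s_k/2>\varepsilon/2$. By (A.9),
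$$
\frac{\langle a_2,\Sigma_Pa_2\rangle}{\nu_k}=\frac1{\sin^2\theta}\sum_{r\notin J}u_{kr}^2\frac{\lambda_r}{\nu_k}\le2+\frac{C\varepsilon^2}{\sin^2\theta}\le C ,
$$
and similarly for $a_1$. With part (a), this shows that $\|w\|_P+\|w\|_Q\le C\sqrt{\nu_k}$ for every unit $w$ in the plane spanned by $a_1,a_2$.

Project the laws of $P$ and $Q$ onto this plane and divide by $\sqrt{\nu_k}$. The first has independent coordinates along $a_1,a_2$. The second has independent coordinates along $\psi_k$ and its perpendicular, and its first coordinate has the law of $g_k(G)$. By (A.2) and (A.6), Lemma 1 applies with $C\varepsilon$ in place of $\varepsilon$.

Its first assertion gives $\bar s_k\|\bar e_k\|_1\le C\varepsilon$. In the matched case, its second assertion gives $W_1\{\sqrt{\lambda_r/\nu_k}\,\xi_r,\ g_k(G)\}\le C\varepsilon$. Finally, $|\sqrt{\lambda_r/\nu_k}-1|\le C\varepsilon$ by (A.9), because $u_{kr}^2>1/2$.

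(c) Closeness is symmetric, and the proof of (b) did not use $m$. Exchange $P$ and $Q$. □

### A.4 Covariances of transformed Gaussian variables

Let $\varphi_\rho$ be the standard bivariate normal density with correlation $\rho$.

*Proof of Proposition 2.* The $\rho$-derivative of the bivariate normal distribution function is $\varphi_\rho$ (Plackett, 1954). Hoeffding's covariance identity therefore gives
$$
F_{g,h}'(\rho)=\iint\varphi_\rho(x,y)\,dg(x)\,dh(y).
$$
For an independent copy $\tilde G$ of $G$, the Cauchy–Schwarz inequality gives
$$
2=E\{h(G)-h(\tilde G)\}^2\le\{h(T)-h(-T)\}^2+4K^2\{2\Pr(|G|>T)\}^{1/2}.
$$
Choose $T=T(K)$ so that the last term is at most one. Then $dg$ and $dh$ both give mass at least one to $[-T,T]$. On $[-T,T]^2$, we have $\varphi_\rho\ge c$ for $|\rho|\le\rho_0$. □

Next let $e$ be a difference of two members of $\mathcal T$, and let $h\in\mathcal T$. For $t=1,2$, the ratio $\partial_\rho^t\varphi_\rho/\varphi_\rho$ is a polynomial of degree $2t$, with coefficients bounded by $C$ for $|\rho|\le\rho_0$. Its $L_q$ norm under $\varphi_\rho$ is therefore at most $Cq^2$. Differentiating under the integral and applying Hölder's inequality,
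$$
|F_{e,h}^{(t)}(\rho)|\le Cq^2L\|e\|_{q/(q-2)} .
$$
The same bound on the absolute integrals justifies the differentiation. By interpolation, $\|e\|_{q/(q-2)}\le\|e\|_1^{1-4/q}\|e\|_2^{4/q}$. Since $\|e\|_2\le2$ and $q^2\le L^4$, there is a constant $C_2$ such that
$$
|F_{e,h}'(\rho)|,\ |F''_{e,h}(\rho)|\le[e]:=C_2L^5\|e\|_1^{1-4/q}\qquad(|\rho|\le\rho_0). \tag{A.10}
$$
Also $F_{e,h}(0)=0$ and $F'_{e,h}(0)=E\{Ge(G)\}\,E\{Gh(G)\}$.

Fix distinct vertices $i,j$ and write $\eta=\eta^i$. A *test system* at vertex $j$ is a finite or countable family $V_t=\tilde h_t\{\eta^j(v_t)\}$, with $\tilde h_t\in\mathcal T$ and orthonormal $v_t$. The $V_t$ are independent and standardized. Thus $\Gamma U=(E\,UV_t)_t$ defines a linear map from $L_2$ to $\ell_2$ of norm at most one.

**Lemma 3.** *Let $e$ and $e_r$ be differences of members of $\mathcal T$. For unit vectors $v,w$, orthonormal $\phi_r$, and $(x_r)\in\ell_2$,*
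$$
\|\Gamma e\{\eta(v)\}-\Gamma e\{\eta(w)\}\|\le[e]\,\|v-w\|, \tag{A.11}
$$
$$
\Big\|\Gamma\sum_rx_re_r\{\eta(\phi_r)\}\Big\|^2\le4\sum_rx_r^2[e_r]^2 . \tag{A.12}
$$

*Proof.* Put $b_t=R_{ij}v_t$. Then $\|b_t\|\le\rho_0$, and $\sum_t\langle x,b_t\rangle^2\le\|x\|^2$ for every $x$. The $t$th coordinate of $\Gamma e\{\eta(v)\}$ is $F_{e,\tilde h_t}(\langle v,b_t\rangle)$. So (A.11) follows from (A.10).

The series in (A.12) converges in $L_2$. Put $\rho_{rt}=\langle\phi_r,b_t\rangle$, $\alpha_r=E\{Ge_r(G)\}$ and $\beta_t=E\{G\tilde h_t(G)\}$. Then $|\beta_t|\le1$, and (A.10) with $h={\rm id}$ gives $|\alpha_r|\le[e_r]$. By Taylor's theorem,
$$
|F_{e_r,\tilde h_t}(\rho_{rt})-\alpha_r\beta_t\rho_{rt}|\le[e_r]\rho_{rt}^2 .
$$
The linear terms contribute the vector $(\beta_t\langle\sum_rx_r\alpha_r\phi_r,b_t\rangle)_t$, whose squared norm is at most $\sum_rx_r^2[e_r]^2$. The matrix $(\rho_{rt}^2)$ has row and column sums at most one, so its operator norm is at most one by Schur's test. The contribution of the remainders therefore obeys the same bound. □

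### A.5 Proof of Theorem 1

Work first at vertex $i$ and omit its superscript. Put $\xi_r=h_r\{\eta(\phi_r)\}$ and $Y_k^*=g_k\{\eta(\psi_k)\}$. We claim that, for every test system at another vertex,
$$
\sum_{k\in I}\|\Gamma(Y_k-Y_k^*)\|^2\le Cm\delta^2 . \tag{A.13}
$$
Lemma 2, (A.7) and the inequality $s\le s^{1-4/q}$ on $[0,1]$ give
$$
\bar s_k[\bar e_k]\le C\delta,\qquad s_r[e_r]\le C\delta,\qquad [h_r-g_k]\le C\delta . \tag{A.14}
$$
These hold, respectively, for $k\in I$, for $\lambda_r\ge\kappa/2$, and for matched pairs with $k\in I$.

Since $\sum_ru_{kr}\eta(\phi_r)=\eta(\psi_k)$, the linear parts of the transformations cancel. We obtain $Y_k-Y_k^*=D_{1k}+D_{2k}+D_{3k}$, where
$$
D_{1k}=\sum_ru_{kr}\big(\sqrt{\lambda_r/\nu_k}-1\big)\xi_r,\qquad
D_{2k}=\sum_{r:\,(k,r)\text{ not matched}}u_{kr}e_r\{\eta(\phi_r)\},
$$
$$
D_{3k}=\begin{cases}u_{kr}e_r\{\eta(\phi_r)\}-\bar e_k\{\eta(\psi_k)\}&\text{if $k$ is matched to $r$},\\ -\bar e_k\{\eta(\psi_k)\}&\text{if $k$ has no match}.\end{cases}
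$$

By (A.9), $\|\Gamma D_{1k}\|\le\|D_{1k}\|_2\le C\delta$.

By (A.12),
$$
\sum_{k\in I}\|\Gamma D_{2k}\|^2\le4\sum_r[e_r]^2\sum_{k\in I:\,(k,r)\text{ not matched}}u_{kr}^2 .
$$
The inner sum is at most $s_r^2$ if $r$ has a match, and at most $1\le2s_r^2$ otherwise. By (A.14), the at most $3m$ indices with $\lambda_r\ge\kappa/2$ contribute at most $Cm\delta^2$. For the other indices, $[e_r]\le CL^5$, and (A.9) gives $\sum_{\lambda_r<\kappa/2}u_{kr}^2\le C\varepsilon^2$ for each $k\in I$. Their contribution is at most $CmL^{10}\varepsilon^2\le Cm\delta^2$.

If $k$ has no match, then $\bar s_k^2\ge1/2$, so (A.12) and (A.14) give $\|\Gamma D_{3k}\|\le C\delta$. If $k$ is matched to $r$, write
$$
D_{3k}=u_{kr}(h_r-g_k)\{\eta(\phi_r)\}+(u_{kr}-1)\bar e_k\{\eta(\phi_r)\}+\big(\bar e_k\{\eta(\phi_r)\}-\bar e_k\{\eta(\psi_k)\}\big).
$$
By Lemma 3, (A.8) and (A.14), the image of each term under $\Gamma$ has norm at most $C\delta$. As $|I|\le3m$, this proves (A.13).

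Now restore the superscripts. We have $F_{g^i_k,g^j_l}(\langle\psi_k^i,R_{ij}\psi_l^j\rangle)=E(Y_k^{*i}Y_l^{*j})$. The difference in (3.1) therefore equals
$$
E\{(Y^i_k-Y_k^{*i})Y^j_l\}+E\{Y^{*i}_k(Y^j_l-Y^{*j}_l)\}. \tag{A.15}
$$
The $Y_k^{*i}$ form a test system at vertex $i$. So (A.13), applied at vertex $j$, bounds the sum of squares of the second terms.

For the first terms, let $x\in\mathbb R^{I_j}$ and $w=\sum_lx_l\psi^j_l/(\nu_l^j)^{1/2}$. Lemma 2(a) gives
$$
{\rm var}\Big(\sum_lx_lY_l^j\Big)\le\|w\|_{P_j}^2\le1.1\|w\|_{Q_j}^2\le3\|x\|^2 . \tag{A.16}
$$
Hence $(Y_l^j)_{l\in I_j}$ is the image of the test system $(\xi^j_t)_t$ under a matrix of operator norm at most $\sqrt3$. Applying (A.13) with that test system bounds the sum of squares of the first terms in (A.15). □

### A.6 Sampling errors and proof of Theorem 2

For $\kappa\in\mathcal K$, write $m=m(\kappa)$ and $U^i=(\Sigma_i+\kappa I)^{-1/2}(X^i-\mu_i)$. Minkowski's inequality in $L_{q/2}$ gives $\|U^i\|_q\le L\sqrt m$. Let $E_n$ and ${\rm cov}_n$ denote the sample mean and covariance.

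**Lemma 4.** *With probability at least $1-1/n$, for all $i,j$ and $\kappa\in\mathcal K$,*
$$
\sup_{w\ne0}\frac{W_1(P_{i,n}^w,P_i^w)}{\|w\|_{P_i,\kappa}}\le CL^3(np)^{4/q}\sqrt{m/n}, \tag{A.17}
$$
$$
\|{\rm cov}_n(U^i,U^j)-{\rm cov}(U^i,U^j)\|_{\rm HS}\le CL^4(np)^{4/q}\,m/\sqrt n . \tag{A.18}
$$

The left side of (A.17) is a max-sliced Wasserstein distance. Boedihardjo (2025) gives sharp dimension-free bounds on its mean. The following simpler chaining argument suffices here.

*Proof.* Omit $i$, and let
$$
D=\sup_{\|v\|\le1}\sup_f|(E_n-E)f(\langle v,U\rangle)| ,
$$
where $f$ ranges over the 1-Lipschitz functions vanishing at zero. Since $\|E_nU\|\le D$, the left side of (A.17) is at most $2D$.

Condition on the sample, and put $T=\max_u\|U_u\|$. For independent random signs $\sigma_u$, define the seminorm
$$
N(f)=\sup_{\|v\|\le1}\Big|n^{-1}\sum_u\sigma_uf(\langle v,U_u\rangle)\Big| .
$$
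On $[-T,T]$, our function class contains a net of mesh $2^{-t}T$ in the supremum norm with at most $\exp(C2^t)$ elements. For $t=0$, take the net $\{0\}$. Every $f$ is thus a sum of increments between consecutive nets, for $1\le t\le\lceil\log_2n\rceil$, and a remainder bounded by $T/n$.

An increment $g$ at stage $t$ is 2-Lipschitz, vanishes at zero, and is bounded by $3\cdot2^{-t}T$. The contraction inequality gives
$$
E_\sigma N(g)\le4E_\sigma\Big\|n^{-1}\sum_u\sigma_uU_u\Big\|\le4T/\sqrt n .
$$
By the bounded differences inequality, $N(g)-E_\sigma N(g)$ is sub-Gaussian with scale $C2^{-t}T/\sqrt n$. The expected maximum of $N(g)$ over the increments at stage $t$ is therefore at most $CT/\sqrt n$. Summing over the stages gives $E_\sigma\sup_fN(f)\le CT(\log n)/\sqrt n$.

Changing one sign changes $\sup_fN(f)$ by at most $2T/n$. Its conditional $L_q$ norm is thus at most $CT(\log n+\sqrt q)/\sqrt n$. We have $\|T\|_q\le n^{1/q}L\sqrt m$ and $\log n\le qn^{1/q}\le L^2n^{1/q}$. By symmetrization,
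$$
\|D\|_q\le CL^3n^{2/q}\sqrt{m/n}.
$$

Next, (A.1) bounds the $L_{q/2}$ norm of $\|(E_n-E)(U^i\otimes U^j)\|_{\rm HS}$ by $CL^3m/\sqrt n$. It bounds that of $\|E_nU^i\|\,\|E_nU^j\|$ by $CL^4m/n$.

Apply Markov's inequality with multiplier $(2n^2p)^{1/q}$ to the at most $np$ variables $D$, and with multiplier $(2n^2p^2)^{2/q}$ to the at most $np^2$ covariance errors. A union bound completes the proof. □

*Proof of Theorem 2.* Work on the event of Lemma 4. Both $\Delta_i(P_i)$ and $\Delta_i(\hat Q_i)$ are at most $CL^3(np)^{4/q}n^{-1/2}$. By the triangle inequality, at every level $\kappa\in\mathcal K$ the specifications $P_i$ and $\hat Q_i$ are $(d,\kappa)$-close, with
$$
d=CL^3(np)^{4/q}\sqrt{m/n}\ge n^{-1/2}.
$$
Consequently
$$
\delta=L^{11}d^{1-8/q}\le L^{11}n^{4/q}d\le C\Lambda\sqrt{m/n}, \tag{A.19}
$$
which is small by hypothesis. Theorem 1 and Lemma 2 hold for every close specification, so they apply to the data-dependent $\hat Q_i$. Expectations below refer to a new copy of $X$, with $\hat Q_i$ held fixed.

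By (A.16), the map $x\mapsto(\Sigma_i+\kappa I)^{1/2}\sum_{k\in I_i}x_k\psi^i_k/(\nu^i_k)^{1/2}$ has norm at most $\sqrt3$. The matrix $\{\hat c_{kl}-E(Y^i_kY^j_l)\}$ on $I_i\times I_j$ therefore has Frobenius norm at most three times the left side of (A.18).

Put $\rho_{kl}=\langle\psi^i_k,R_{ij}\psi^j_l\rangle\in[-\rho_0,\rho_0]$. By Proposition 2 and the definition of $\hat\rho_{kl}$,
$$
|\hat\rho_{kl}-\rho_{kl}|\le C|\hat c_{kl}-F_{g_k^i,g_l^j}(\rho_{kl})| .
$$
Let $\hat\Pi_i$ be the projection onto the span of $\{\psi^i_k:k\in I_i\}$. Theorem 1, (A.18) and (A.19) now give
$$
\|\hat R^{(\kappa)}_{ij}-\hat\Pi_iR_{ij}\hat\Pi_j\|_{\rm HS}^2=\sum_{k\in I_i,\,l\in I_j}(\hat\rho_{kl}-\rho_{kl})^2\le C\Lambda^2m^2/n . \tag{A.20}
$$

It remains to bound the truncation error. By Lemma 2(c),
$$
\|(I-\hat\Pi_i)\Pi_i\|_{\rm HS}^2=\sum_{\lambda_r\ge2\kappa}\ \sum_{\nu_k<\kappa}u_{kr}^2\le Cm\delta^2 .
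$$
Put $R^0=\Pi_iR_{ij}\Pi_j$. Since
$$
R^0-\hat\Pi_iR^0\hat\Pi_j=(I-\hat\Pi_i)R^0+\hat\Pi_iR^0(I-\hat\Pi_j),
$$
this operator has Hilbert–Schmidt norm at most $C\sqrt m\,\delta$. In either norm, it follows that
$$
\|R_{ij}-\hat\Pi_iR_{ij}\hat\Pi_j\|\le C\sqrt m\,\delta+2\|R_{ij}-R^0\| .
$$
Together with (A.19) and (A.20), this proves the theorem. □

### A.7 Proof of Theorem 3

Since $\lambda/(\lambda+\kappa)\le\sqrt{\lambda/\kappa}$, the choice $m(\kappa)=\kappa^{-1/2}$ is admissible. Also $\Lambda^2m(\kappa)/n\le\Lambda/\sqrt n$ is small, and $|\mathcal K|\le1+\log_2n\le n$. Thus the preceding proof applies at every level.

Lemma 2(a) at $\kappa=1$ shows that all fitted eigenvalues are less than $2$. Each retained eigenvalue therefore lies in $[\kappa,2\kappa)$ for exactly one $\kappa\in\mathcal K$.

For $i\ne j$, group the pairs $(k,l)$ by the interval containing $\min(\nu_k^i,\nu_l^j)$. Within the group for $\kappa$, we have $\nu^i_k\nu^j_l\le4\kappa$. By (A.20) and $\kappa\,m(\kappa)^2=1$,
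$$
\|\hat\Sigma_{Z^iZ^j}-H_iR_{ij}H_j\|_{\rm HS}^2=\sum_{k,l}\nu^i_k\nu^j_l(\hat\rho_{kl}-\rho_{kl})^2\le C\Lambda^2\frac{\log n}n . \tag{A.21}
$$
For $i=j$, the left side is zero.

Let $\hat\Pi_i$ now be the projection at level $\kappa_0$. At most $3m(\kappa)$ fitted eigenvalues lie in $[\kappa,2\kappa)$. Apply (A.9) to each at its own level, and use (A.7) and (A.19):
$$
\|H_i-\Sigma_i^{1/2}\hat\Pi_i\|_{\rm HS}^2=\sum_{\nu_k\ge\kappa_0}\nu_k\sum_ru_{kr}^2\big(\sqrt{\lambda_r/\nu_k}-1\big)^2
\le C\sum_{\kappa\in\mathcal K}\frac{\kappa\,m(\kappa)^2\Lambda^2}{n}\le C\Lambda^2\frac{\log n}n .
$$
Lemma 2(a) also gives $\|\Sigma_i^{1/2}(I-\hat\Pi_i)\|_{\rm OP}^2\le2\kappa_0\le4\Lambda^2/n$. Hence
$$
\|H_i-\Sigma_i^{1/2}\|_{\rm OP}\le C\Lambda\sqrt{(\log n)/n}.
$$
Moreover, $\|H_i\|_{\rm HS}^2\le\sum_\kappa6\kappa\,m(\kappa)\le C$ and $\|\Sigma_i^{1/2}\|_{\rm HS}\le1$. In the identity
$$
H_iR_{ij}H_j-\Sigma_{Z^iZ^j}=(H_i-\Sigma_i^{1/2})R_{ij}H_j+\Sigma_i^{1/2}R_{ij}(H_j-\Sigma_j^{1/2}),
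$$
both terms therefore have Hilbert–Schmidt norm at most $C\Lambda\sqrt{(\log n)/n}$. Combine this with (A.21). □

### A.8 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* (a) We have $m_{P_i}(\kappa)\le M+\kappa^{-1}\sum_{r>M}br^{-a}\le CM$. The quantity $\Lambda^2M/n$ is small when $n/\Lambda^2$ is large. Since $\lambda^i_r\ge2\kappa$ for $r\le M$, Assumption 2 gives $\|R_{ij}-\Pi_iR_{ij}\Pi_j\|_{\rm HS}\le bM^{-\beta}$. Theorem 2 bounds the error by $C\Lambda M/\sqrt n+2bM^{-\beta}$, as required.

(b) Fix a basis $(\phi_r)$, take $\lambda^i_r=r^{-a}$ and $h^i_r={\rm id}$, and let vertices $3,\dots,p$ be isolated. Put $M=\lceil n^{1/(2\beta+2)}\rceil$. For $\sigma\in\{-1,1\}^{M\times M}$, set
$$
R_{12}^\sigma=c_0M^{-\beta-1}\sum_{r,t\le M}\sigma_{rt}\,\phi_r\otimes\phi_t,\qquad 0<c_0\le\min(\rho_0,1/2).
$$
Then $\|R^\sigma_{12}\|_{\rm HS}=c_0M^{-\beta}$, so Assumptions 1 and 2 hold. The Kullback–Leibler divergence of the sample from the model with $R_{12}=0$ is
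$$
-\tfrac n2\log\det\{I-R_{12}^\sigma(R_{12}^\sigma)^*\}\le nc_0^2M^{-2\beta}\le c_0^2M^2 .
$$
For $M^2\ge8$, the Varshamov–Gilbert bound supplies at least $2^{M^2/8}$ sign matrices that differ pairwise in at least $M^2/8$ entries. The corresponding operators are at least $c_0M^{-\beta}/\sqrt2$ apart. By Fano's inequality, any rule for choosing among them has maximal error probability at least
$$
1-\frac{8(c_0^2M^2+\log2)}{M^2\log2}.
$$
See Tsybakov (2009, Chapter 2) for both results. This exceeds $1/2$ for small $c_0$ and large $n$. Apply it to the rule that chooses the operator nearest to $\tilde R$. □

*Proof of Corollary 1.* On the event of Theorem 4(a), $\Theta$ satisfies both constraints in Section 4.3. Any $\hat\Theta$ satisfying them has $\|(R\hat\Theta-I)_{ij}\|_{\rm OP}\le2M_0\gamma_n$ for all $i,j$. Since $\hat\Theta-\Theta=\Theta(R\hat\Theta-I)$ and $\Theta$ is self-adjoint, the error bound follows. The statements about $\hat{\mathsf E}$ follow from the choice of threshold. □

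### A.9 Proof of Proposition 1

For a unit vector $u=(u_1,u_2)$ with positive entries, let $V_u=u_1h(G_1)+u_2G_2$ have distribution function $\Psi_u$. Spearman's correlation between $V_u$ and $G_3$ is $s_h(u)=12\,{\rm cov}\{\Psi_u(V_u),\Phi(G_3)\}$, where $\Phi$ is the standard normal distribution function.

First take $h={\rm sign}$. As $u\to(1,0)$,
$$
\Psi_u(V_u)\to\tfrac12\{1(G_1>0)+\Phi(G_2)\}\quad\text{almost surely}.
$$
By the formula for Gaussian quadrant probabilities, $s_h(u)\to(3/\pi)\arcsin(\rho_0/\sqrt2)$. The limit of $2\sin\{\pi s_h(u)/6\}$ is thus at most $\arcsin(\rho_0/\sqrt2)\le\pi\rho_0/4<\rho_0$. Hence there is a $u$ for which
$$
\rho_0u_1-2\sin\{\pi s_h(u)/6\}>0 . \tag{A.22}
$$
By dominated convergence, (A.22) persists for $h(x)=\tanh(tx)/\|\tanh(t\,\cdot)\|_2$ with $t$ large, and this $h$ belongs to $\mathcal T$. Fix it. By continuity, the left side of (A.22) is at least $2c$ on a closed arc $\mathcal U$ of positive length within the open positive quadrant.

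Let $S$ be the sample covariance matrix of the two coordinates of $X^1$. Since $\lambda_1-\lambda_2=o(n^{-1/2})$, the vector $\sqrt n\,(S_{11}-S_{22},\,2S_{12})$ converges to a centered, nondegenerate bivariate normal law. Its polar angle is twice that of the leading eigenvector $\hat u$ of $S$. So, with positive limiting probability, $\hat u$ lies in the middle half of $\mathcal U$, up to a sign that does not affect the estimator.

The sample Spearman correlation between $V_u$ and $G_3$ converges to $s_h(u)$ uniformly on $\mathcal U$. This follows from the Glivenko–Cantelli theorem for half-planes and the uniform law of large numbers for the bounded family $\Psi_u(V_u)\Phi(G_3)$, which is continuous in $u$.

The first estimated score of $X^1$ is an increasing affine function of $V_{\tilde u}$, where $\tilde u-\hat u\to0$ because $\lambda_2/\lambda_1\to1$. On the above event, therefore,
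$$
\langle\hat\phi_1^1,(R_{12}-\hat R^{\rm RS}_{12})\phi_1\rangle=\rho_0\hat u_1-2\sin\{\pi s_h(\hat u)/6\}+o_P(1)\ge2c+o_P(1).\qquad\square
$$
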